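# Reduced-tree warm starts for stochastic linear programs: sharp dimension dependence of the full Newton step

Claude

*Autonomous unpublished manuscript*

**Abstract** An interior point method for a multistage stochastic linear program can be started from an iterate computed on a reduced event tree. Colombo, Gondzio and Grothey proved that one full Newton step then restores feasibility, provided that every node is close to its representative. Their admissible distance decreases at least as fast as $1/\sqrt n$, where $n$ is the dimension of the complete problem. With the same bound on the feasible, centred reduced iterate and the same condition number, we replace $\sqrt n$ by $\sqrt{n_RH}$. Here $n_R$ is the dimension of the reduced problem, and $H$ is at most the number of stages and, for $N$ equiprobable scenarios, at most $1+\ln N$. All data may be random. If the technology matrices have rank at most $\nu$, then $\sqrt H$ improves to $\min\{\nu,\sqrt{\nu\ln(1+H/\nu)}\}$, which is bounded independently of the horizon. This refinement holds for deterministic matrices and, with a different condition number, for random matrices with recourse of full row rank. Examples on binary trees show that the joint dependence on $n_R$, $H$ and $\nu$ is optimal up to an absolute constant when $n_R\ge12\nu H$.

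**Mathematics Subject Classification** 90C15 · 90C51 · 90C31

## 1 Introduction

The deterministic equivalent of a multistage stochastic program [1] typically grows exponentially with the number of stages, although many of its scenarios carry nearly the same data. Colombo, Gondzio and Grothey [3] use this redundancy to start an interior point method. They compute a well-centred iterate on a small subtree, copy it to the remaining nodes, and remove the resulting infeasibilities by a Newton step.

Their main result [3, Theorem 8] guarantees that this step can be taken in full if

$$
\varepsilon B^2\max\{\|A^+\|_\infty,|\mathcal T_R|\}\le\frac{\beta}{2}\Big(1+\frac{\sqrt n}{\hat\gamma}\Big)^{-1}. \tag{1}
$$

Here $\varepsilon$ bounds the distance from a node to its representative in the reduced tree $\mathcal T_R$, and $B$ bounds the reduced iterate. The complete problem has $n$ variables and constraint matrix $A$, and $A^+=A^\top(AA^\top)^{-1}$. The number $\beta<1$ bounds the relative size of the step, and $\hat\gamma$ measures the centrality of the copied iterate. When scenarios are added to the complete tree, the right-hand side of (1) tends to zero, even if the new scenarios are no farther from the reduced tree than the old ones. The guarantee is therefore weakest on the problems for which the method is intended.

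We determine how much of this deterioration is real. In the setting of [3], stated as Assumption A below, Theorem 6 replaces (1) by

$$
\varepsilon B^2\max\{\|A^+\|_\infty,D\}\le\frac{\beta}{15}\sqrt{\frac{\gamma}{n_RH}}. \tag{2}
$$

The dimension $n_R$ and the centrality $\gamma$ now refer to the reduced problem, and $D\le|\mathcal T_R|$ is one plus the largest number of children of a reduced node. The parameter $H$ measures the branching that the reduction discards along a scenario. It never exceeds the number of stages, and it is at most $1+\ln N$ for $N$ equiprobable scenarios.

Theorem 7 takes account of the coupling between stages. If the technology matrices of the reduced tree have rank at most $\nu\ge1$, then $\sqrt H$ can be replaced, up to a constant, by

$$
\Phi(\nu,H)=\min\Big\{\nu,\ \sqrt{\nu\ln(1+H/\nu)}\Big\}\le\min\{\nu,\sqrt H\}. \tag{3}
$$

For deterministic matrices the condition number is unchanged. For random matrices we assume that the reduced recourse matrices have full row rank, and we use a condition number of the reduced problem. In that case a single tolerance, computed from the reduced problem, is valid for every complete tree.

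Theorem 9 gives matching examples, in which the remaining parameters are constant and the full step fails at $\varepsilon=O(1/(\Phi(\nu,H)\sqrt{n_R}))$. In particular, $\sqrt n$ cannot simply be replaced by $\sqrt{n_R}$: on binary trees a further factor $\sqrt{\ln N}$ can be necessary.

Sect. 2 fixes the stochastic programming notation. Sect. 3 recalls the modification step and discusses earlier work. Sect. 4 describes the warm-start iterate, which is analysed in Sect. 5. The examples are built in Sect. 6, and Sect. 7 concludes.

## 2 Multistage stochastic programs

### 2.1 The deterministic equivalent

Let $\mathcal T$ be a finite event tree with its root at stage 1 and its leaves at stage $t_f$. A node $l$ has parent $a(l)$, set of children $\mathcal D^l$ and unconditional probability $p^l>0$. We write $i\succeq l$ if $i$ belongs to the subtree rooted at $l$. The *complete problem* is

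$$
\min\ \sum_{l\in\mathcal T}p^l(q^l)^\top x^l\quad\text{s.t.}\quad T^lx^{a(l)}+W^lx^l=h^l,\quad x^l\ge0,\qquad l\in\mathcal T, \tag{4}
$$

where the term with $T^l$ is absent at the root and the block sizes depend only on the stage. We abbreviate (4) as $\min\{c^\top x:Ax=b,\ x\ge0\}$ with $x\in\mathbb R^n$, and we assume that $A$ has full row rank.

For a vector $v$ partitioned by nodes, $v_{[l]}$ is obtained by setting to zero all blocks outside the subtree rooted at $l$. The vector of ones is $e$, and $|v|$ is the componentwise absolute value.

### 2.2 Distance between nodes

For a matrix $M$ let $\|M\|_{1\vee\infty}=\max\{\|M\|_\infty,\|M^\top\|_\infty\}$, where $\|\cdot\|_\infty$ is the induced norm. The distance between two nodes of the same stage is

$$
d(l,k)=\|T^l-T^k\|_{1\vee\infty}+\|W^l-W^k\|_{1\vee\infty}+\|h^l-h^k\|_\infty+\|q^l-q^k\|_\infty .
$$

The matrix norms are written $\|\cdot\|_\infty$ in [3], but Lemma 7 of that paper applies them to the transposed blocks as well. Our notation makes this use explicit.

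## 3 Warm starts and the modification step

For $x,s>0$ put $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$ and $\mu=x^\top s/n$. The symmetric neighbourhood $\mathcal N_s(\gamma)$ consists of the primal–dual feasible points with $\gamma\mu\le x_is_i\le\mu/\gamma$ for all $i$.

Let $(\hat x,\hat y,\hat s)$ be a starting point with $\hat x,\hat s>0$ and residuals $\xi_b=b-A\hat x$ and $\xi_c=c-A^\top\hat y-\hat s$. Its *modification step* is the solution of

$$
A\Delta x=\xi_b,\qquad A^\top\Delta y+\Delta s=\xi_c,\qquad \hat S\Delta x+\hat X\Delta s=0. \tag{5}
$$

Put $u=\hat X^{-1}\Delta x=-\hat S^{-1}\Delta s$. For $\beta\in(0,1)$, we call the warm start *$\beta$-successful* if $\|u\|_\infty\le\beta$. The full step then produces a strictly feasible primal–dual point, and it multiplies each complementarity product by $1-u_i^2\in[1-\beta^2,1]$. Hence, if the initial products lie between $\hat\gamma\hat\mu$ and $\hat\mu/\hat\gamma$, the new point belongs to $\mathcal N_s((1-\beta^2)\hat\gamma)$, as in [3, Theorem 6]. If instead $\|u\|_\infty>1$, the full step makes a primal variable or a dual slack negative.

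### 3.1 Earlier work

Yıldırım and Wright [10] analyse least squares and Newton corrections for a perturbed linear program, and they bound the admissible perturbation in terms of condition numbers. Gondzio and Grothey [7] measure the residuals relative to the iterate and estimate the step through a weighted projector. The proof of (1) follows [7]: the projector is bounded in the Euclidean norm, and the passage to the infinity norm costs the factor $\sqrt n$. That estimate makes no use of the tree.

Colombo and Grothey later proposed other constructions of the starting point. One passes through a sequence of trees of different sizes [4], and another concatenates solutions of subproblems obtained by decomposing at the second stage [5]. Reduced scenario sets have also been used to start dual decomposition [6]. We keep the point and the step of [3]. We are not aware of an earlier bound of the form (2) or (3) for this step, or of matching examples.

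Three ideas from other areas enter the proofs. The representation in Lemma 1 is a form of the certainty equivalence principle for quadratic criteria [9]. Conditional mean-square norms were used by Shin, Na and Anitescu [8] to bound perturbations of stabilisable and detectable linear-quadratic problems on scenario trees. We use a norm of this type, without those hypotheses. Finally, Boyd and Doyle [2] bound the peak gain of a time-invariant system through its Hankel singular values. The estimate $4\nu$ in Lemma 2 adapts that idea to time-varying data, and the all-pass filters with widely separated poles in Lemma 8 are the classical extremal examples for their inequality.

## 4 The reduced-tree iterate

### 4.1 Aggregation of nodes

The reduced tree $\mathcal T_R\subset\mathcal T$ is a union of scenarios. It comes with a map $r:\mathcal T\to\mathcal T_R$ that fixes $\mathcal T_R$, preserves stages and satisfies $a(r(l))=r(a(l))$. Define

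$$
p_R^k=\sum_{l:\,r(l)=k}p^l,\qquad \pi^l=\frac{p^l}{p_R^{r(l)}} .
$$

The aggregation must respect the transition probabilities:

$$
\sum_{i\in\mathcal D^l,\ r(i)=k}\pi^i=\pi^l\qquad\text{for every $l\in\mathcal T$ and every child $k$ of $r(l)$ in $\mathcal T_R$.} \tag{6}
$$

This is the identity on which the proof of [3, Lemma 1] rests. It holds when $\mathcal T_R$ keeps all nodes up to some stage and one scenario below each node of that stage. It also holds for every two-stage aggregation. By induction, (6) gives

$$
\sum_{i\succeq l,\ r(i)=k}\pi^i=\pi^l\qquad\text{for every $k\in\mathcal T_R$ with $k\succeq r(l)$.} \tag{7}
$$

Put $\theta^l=\pi^l/\pi^{a(l)}\in(0,1]$, with $\theta^l=1$ at the root. Then $\theta^l<1$ exactly when $l$ has a *twin*, that is, a sibling with the same image under $r$. We define

$$
H=1+\max_{l\in\mathcal T}\ \sum_{i\preceq l}(1-\theta^i).
$$

Since $1-\theta\le\ln(1/\theta)$, we have

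$$
H\le\min\Big\{t_f,\ 1+\ln\frac1{\min_l\pi^l}\Big\}. \tag{8}
$$

For $N$ equiprobable scenarios $\pi^l\ge p^l\ge1/N$, so that $H\le1+\ln N$. Throughout, $D$ is one plus the largest number of children of a node in $\mathcal T_R$, and $\nu\ge1$ is an upper bound on $\operatorname{rank}T^k$ for $k\in\mathcal T_R$.

### 4.2 Expansion of the reduced iterate

The *reduced problem* is (4) on $\mathcal T_R$ with probabilities $p_R^k$. It has matrix $A_R$ and $n_R$ variables. From an iterate $(x_R,y_R,s_R)$ of this problem, the starting point of [3] is

$$
\hat x^l=x_R^{r(l)},\qquad(\hat y^l,\hat s^l)=\pi^l\big(y_R^{r(l)},s_R^{r(l)}\big). \tag{9}
$$

**Assumption A** The aggregation satisfies (6), and $d(l,r(l))\le\varepsilon$ for all $l\in\mathcal T$. The reduced iterate is primal–dual feasible, with $x_R,s_R>0$ and

$$
X_Rs_R\ge\gamma\mu_Re,\qquad \mu_R=x_R^\top s_R/n_R,\qquad 0<\gamma\le1 .
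$$

The vectors $x_R$, $y_R$, $s_R$, $X_R^{-1}e$ and $S_R^{-1}e$ have infinity norm at most $B$, where $B\ge1$.

The *expanded problem* has the tree and probabilities of the complete problem, but node $l$ carries the data of $r(l)$. We denote its data by $(\hat A,\hat b,\hat c)$ and put $E=A-\hat A$, so that $\|E\|_\infty\le\varepsilon$.

The point (9) is feasible for the expanded problem [3, Theorem 2]. Indeed, its primal equation at $l$ is the reduced equation at $r(l)$, and by (6) its dual equation is $\pi^l$ times the reduced one. Therefore

$$
\xi_b=(b-\hat b)-E\hat x,\qquad\xi_c=(c-\hat c)-E^\top\hat y. \tag{10}
$$

## 5 Analysis of the modification step

Assumption A is in force throughout this section. We first study the projector of the expanded problem, which can be expressed through the reduced problem. We then treat $E$ as a perturbation.

Define

$$
\Omega=\frac{X_RS_R}{\gamma\mu_R},\qquad\hat\Omega=\frac{\hat X\hat S}{\gamma\mu_R},\qquad\Gamma=\sqrt{n_R/\gamma}.
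$$

The diagonal entries of $\Omega$ are at least 1 and sum to $\Gamma^2$. The block of $\hat\Omega$ at node $l$ is $\pi^l\Omega^{r(l)}$. We write $\langle v,w\rangle=v^\top\Omega w$ for reduced vectors and $\langle v,w\rangle=v^\top\hat\Omega w$ for complete vectors, and in both cases $\|\cdot\|_\Omega$ is the associated norm. For complete vectors we also use

$$
\|v\|_*=\max_{l\in\mathcal T}\frac{\|v_{[l]}\|_\Omega}{\sqrt{\pi^l}} .
$$

By (7), the entries of $\hat\Omega$ in the subtree of $l$ sum to at most $\pi^l\Gamma^2$. Together with the Cauchy–Schwarz inequality this gives

$$
\|v\|_\infty\le\|v\|_*\le\Gamma\|v\|_\infty,\qquad\|\hat\Omega v_{[l]}\|_1\le\pi^l\Gamma\|v\|_* . \tag{11}
$$

Let $\hat Q$ be the projector onto $\ker(\hat A\hat X)$ that is orthogonal for $\langle\cdot,\cdot\rangle$. It satisfies $\hat Q\hat S^{-1}\hat A^\top=0$.

Fix a node $l$ of stage $t$, and let $l_1,\dots,l_t=l$ be the path leading to it. Put $k_j=r(l_j)$, $\pi_j=\pi^{l_j}$ and $\theta_j=\theta^{l_j}$. Let $G_j$ be the set of reduced variables at nodes $k\succeq k_j$, and let $G_{t+1}=\emptyset$. The spaces

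$$
\mathcal K_j=\{w\in\ker(A_RX_R):\ \operatorname{supp}w\subseteq G_j\},\qquad j=1,\dots,t+1,
$$

decrease with $j$. Let $P_j$ be the orthogonal projector onto $\mathcal K_j$ for $\langle\cdot,\cdot\rangle$.

We define a copying map $L_j$ and an averaging map $M_j$ by

$$
(L_jw)^i=w^{r(i)}\quad(i\succeq l_j),\qquad (M_jv)^k=\frac1{\pi_j}\sum_{i\succeq l_j,\ r(i)=k}\pi^iv^i\quad(k\succeq k_j),
$$

all other blocks being zero. They satisfy

$$
\langle L_jw,v\rangle=\pi_j\langle w,M_jv\rangle,\qquad L_j\mathcal K_j\subseteq\ker(\hat A\hat X). \tag{12}
$$

Our first result describes $\hat Q$ through $t$ orthogonal vectors of the reduced problem.

**Lemma 1** *Let $\phi$ be a reduced vector supported in $G_t$, and let $w_j=(P_j-P_{j+1})\phi$ for $j=1,\dots,t$. These vectors are mutually orthogonal, $\sum_j\|w_j\|_\Omega^2\le\|\phi\|_\Omega^2$, and*

$$
\langle\phi,M_t\hat Qv\rangle=\sum_{j=1}^t\langle w_j,M_jv\rangle\qquad\text{for all }v\in\mathbb R^n. \tag{13}
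$$

*Moreover, for $2\le j\le t$ the restrictions of $w_1,\dots,w_{j-1}$ to $G_j$ span a space of dimension at most $\nu$.*

*Proof* The first two claims hold because the spaces $\mathcal K_j$ are nested.

Let $u=\hat Qv$. For $j\le t$, let $u_{(j)}$ be the reduced vector that equals $M_iu$ on $G_i\setminus G_{i+1}$ for $i<j$, and equals $M_ju$ on $G_j$. We claim that $u_{(j)}\in\mathcal K_1$. For $i\le j$ its block at $k_i$ is $u^{l_i}$, so the equation at $k_i$ is the one that $u$ satisfies at $l_i$. For any other node $k$, take the largest $i\le j$ with $k\succeq k_i$. The blocks at $k$ and $a(k)$ are then both those of $M_iu$. By (6), the equation at $k$ is the average, with weights $\pi^{l'}/\pi_i$, of the equations that $u$ satisfies at the nodes $l'\succeq l_i$ with $r(l')=k$. This proves the claim.

It follows that $u_{(t)}-u_{(j)}\in\mathcal K_{j+1}$, which is orthogonal to $w_j$. Since $P_1\phi=\sum_jw_j$ and $w_j$ is supported in $G_j$,

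$$
\langle\phi,M_tu\rangle=\langle\phi,u_{(t)}\rangle=\sum_j\langle w_j,u_{(t)}\rangle=\sum_j\langle w_j,u_{(j)}\rangle=\sum_j\langle w_j,M_ju\rangle .
$$

By (12), $L_jw_j$ is orthogonal to $v-u$, so $\langle w_j,M_ju\rangle=\langle w_j,M_jv\rangle$. This proves (13).

Finally, let $w$ be in the span of $w_1,\dots,w_{j-1}$. Then $w\in\mathcal K_1$ and $w\perp\mathcal K_j$. If $T^{k_j}X_R^{k_{j-1}}w^{k_{j-1}}=0$, the restriction $w'$ of $w$ to $G_j$ belongs to $\mathcal K_j$, and so $\|w'\|_\Omega^2=\langle w,w'\rangle=0$. On this span, restriction to $G_j$ therefore factors through a map of rank at most $\nu$. □

The rank property limits the cancellation that can occur in a sum of such vectors. The next lemma uses the standard inner product.

**Lemma 2** *Let $G_1\supseteq\dots\supseteq G_\ell$ be finite sets, and let $z_1,\dots,z_\ell$ be orthogonal vectors with $\operatorname{supp}z_j\subseteq G_j$. Suppose that, for each $\kappa<\ell$, the restrictions of $z_1,\dots,z_\kappa$ to $G_{\kappa+1}$ span a space of dimension at most $\nu$. Then*

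$$
\Big\|\sum_j|z_j|\Big\|_2\le\Big(1+\min\big\{4\nu,\sqrt{2\nu\ln(1+\ell/\nu)}\big\}\Big)\Big(\sum_j\|z_j\|_2^2\Big)^{1/2}.
$$

*Proof* Put $\alpha_j=\|z_j\|_2$ and normalise so that $\sum_j\alpha_j^2=1$. Let $u_j=z_j/\alpha_j$, with $u_j=0$ if $\alpha_j=0$. Let $a_{ij}$ be the Euclidean norm of the restriction of $u_j$ to $G_i\setminus G_{i+1}$, where $G_{\ell+1}=\emptyset$. We apply the triangle inequality on each of these sets. Since $a_{ij}=0$ for $i<j$ and $a_{ii}\le1$, we obtain

$$
\Big\|\sum_j|z_j|\Big\|_2\le1+\|\sigma\|_2,\qquad\text{where }\sigma_i=\sum_{j<i}a_{ij}\alpha_j .
$$

Let $U_\kappa$ be the matrix whose columns are $u_1,\dots,u_\kappa$ restricted to $G_{\kappa+1}$. It has at most $\nu$ nonzero singular values, each at most 1. In particular, $\sum_{j\le\kappa<i}a_{ij}^2\le\nu$ for each $\kappa$.

For the logarithmic bound, put $d_{ij}=\nu/\ell+\sum_{\kappa=j}^{i-1}\alpha_\kappa^2$ for $j\le i$. From $\alpha_j^2/d_{ij}\le\ln d_{ij}-\ln d_{i,j+1}$ we get $\sum_{j<i}\alpha_j^2/d_{ij}\le\ln(1+\ell/\nu)$ for each $i$. Also,

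$$
\sum_i\sum_{j<i}a_{ij}^2d_{ij}\le\frac\nu\ell\,\ell+\sum_\kappa\alpha_\kappa^2\sum_{j\le\kappa<i}a_{ij}^2\le2\nu .
$$

The Cauchy–Schwarz inequality now gives $\|\sigma\|_2^2\le2\nu\ln(1+\ell/\nu)$.

For the other bound, take any $f\ge0$ with $\|f\|_2=1$. Partition $[0,2)$ into consecutive half-open intervals $F_1,I_1,F_2,I_2,\dots,F_\ell,I_\ell$ of lengths $|F_i|=f_i^2$ and $|I_j|=\alpha_j^2$. For $\tau\in[0,2]$ define

$$
Y_{ij}(\tau)=\frac{\big|\{\delta>0:\ \tau+\delta\in F_i,\ \tau-\delta\in I_j\}\big|}{f_i\alpha_j},
$$

with $Y_{ij}(\tau)=0$ if $f_i\alpha_j=0$. This is the matrix of inner products between two orthogonal families of functions of $\delta$, all of norm at most 1 in $L^2(0,\infty)$. Hence $\|Y(\tau)\|_2\le1$.

Suppose that $Y(\tau)\ne0$, and let $\kappa$ index its last nonzero column. Then $F_1,\dots,F_\kappa$ lie to the left of $\tau$, so the nonzero entries satisfy $j\le\kappa<i$. Let $Z$ be the matrix of the size of $U_\kappa$ whose $j$th column equals $Y_{ij}(\tau)u_j/a_{ij}$ on $G_i\setminus G_{i+1}$, or zero there if $a_{ij}=0$. For every vector $\xi$ we have $\|Z\xi\|_2\le\|Y(\tau)|\xi|\|_2\le\|\xi\|_2$. The singular values of $U_\kappa$ sum to at most $\nu$, so

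$$
\sum_i\sum_{j<i}a_{ij}Y_{ij}(\tau)=\operatorname{tr}(U_\kappa^\top Z)\le\nu .
$$

For $j<i$, the change of variables $(\tau,\delta)\mapsto(\tau+\delta,\tau-\delta)$ shows that $\int_0^2Y_{ij}(\tau)\,d\tau=f_i\alpha_j/2$. Integrating the last display gives $f^\top\sigma\le4\nu$. Thus $\|\sigma\|_2\le4\nu$. □

We can now bound the projector without reference to the size of the complete tree.

**Theorem 3** *For every $v\in\mathbb R^n$,*

$$
\|\hat Qv\|_*\le2\sqrt H\,\|v\|_*\qquad\text{and}\qquad\|\hat Qv\|_\infty\le13\,\Phi(\nu,H)\,\Gamma\,\|v\|_\infty .
$$

*Proof* Put $u=\hat Qv$ and fix a node $l$ of stage $t$. Divide $1,\dots,t$ into consecutive groups $J=\{j_0,\dots,j_1\}$, taking each time the largest $j_1\le t$ with $\pi_{j_1}\ge\pi_{j_0}/2$. Every group except the last satisfies

$$
\sum_{j=j_0+1}^{j_1+1}(1-\theta_j)\ge1-\frac{\pi_{j_1+1}}{\pi_{j_0}}>\frac12 .
$$

These ranges of summation are disjoint, so the number $\ell$ of groups is at most $2H-1$.

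For the first bound, let $\|v\|_*=1$ and apply Lemma 1 with $\|\phi\|_\Omega=1$. By (12), the contribution of a group $J$ to (13) is $\langle\psi_J,v\rangle$, where $\psi_J=\sum_{j\in J}L_jw_j/\pi_j$. For $i\le j$ we have $\langle L_iw_i,L_jw_j\rangle=\pi_j\langle w_i,w_j\rangle$, and therefore

$$
\|\psi_J\|_\Omega^2=\sum_{j\in J}\frac{\|w_j\|_\Omega^2}{\pi_j}\le\frac2{\pi_{j_0}}\sum_{j\in J}\|w_j\|_\Omega^2 .
$$

The vector $\psi_J$ is supported in the subtree of $l_{j_0}$, where $v$ has norm at most $\sqrt{\pi_{j_0}}$. The group thus contributes at most $(2\sum_{j\in J}\|w_j\|_\Omega^2)^{1/2}$. Summing over the groups and maximising over $\phi$, we get $\|M_tu\|_\Omega^2\le2\ell$.

Write $u_{[l]}=L_tM_tu+u_0$. Since $M_tu_0=0$, the two terms are orthogonal. The vector $u_0$ vanishes at $l$ and outside the subtree of $l$. At the strict descendants of $l$, both $u$ and $L_tM_tu$ satisfy the homogeneous equations, the latter because $u_{(t)}\in\mathcal K_1$ in the proof of Lemma 1. Hence $u_0\in\ker(\hat A\hat X)$, and

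$$
\|u_0\|_\Omega^2=\langle u_0,u\rangle=\langle u_0,v\rangle\le\sqrt{\pi_t}\,\|u_0\|_\Omega .
$$

It follows that $\|u_{[l]}\|_\Omega^2/\pi_t\le2\ell+1\le4H$, which is the first bound.

For the second bound, let $\|v\|_\infty=1$. Choose $\phi$ so that $\Omega\phi$ is a coordinate vector of node $k_t$. Then $\|\phi\|_\Omega\le1$, and the left-hand side of (13) is the corresponding component of $u^l$.

On $G_j$, the average $M_{j-1}v$ gives weight $\theta_j$ to $M_jv$, and the remaining weight to values in $[-1,1]$. Hence $|M_jv-M_{j-1}v|\le2(1-\theta_j)$ on $G_j$. Within a group, put $\bar w_j=w_j+\dots+w_{j_1}$, which is supported in $G_j$. Summation by parts gives

$$
\sum_{j\in J}\langle w_j,M_jv\rangle=\langle\bar w_{j_0},M_{j_0}v\rangle+\sum_{j=j_0+1}^{j_1}\langle\bar w_j,M_jv-M_{j-1}v\rangle .
$$

We have $\sum_{j=j_0+1}^{j_1}(1-\theta_j)\le\ln(\pi_{j_0}/\pi_{j_1})\le\ln2$. The last display therefore has absolute value at most $(1+2\ln2)\|\Omega z_J\|_1$, where $z_J$ is a vector $\bar w_j$, $j\in J$, that maximises $\|\Omega\bar w_j\|_1$.

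By Lemma 1, the $\ell$ vectors $\Omega^{1/2}z_J$ and the sets $G_{j_0}$ satisfy the hypotheses of Lemma 2, and $\sum_J\|z_J\|_\Omega^2\le1$. Using $\ln(1+2H/\nu)\le2\ln(1+H/\nu)$, we obtain

$$
\sum_J\|\Omega z_J\|_1\le\Gamma\Big\|\sum_J|z_J|\Big\|_\Omega\le\Gamma\big(1+4\Phi(\nu,H)\big).
$$

Finally, $\Phi=\Phi(\nu,H)\ge\sqrt{\ln2}$, so $(1+2\ln2)(1+4\Phi)\le13\Phi$. □

### 5.1 Perturbations of the data

The step (5) is computed with $A$ and not with $\hat A$. The next lemma isolates the terms caused by the difference. It uses the norm

$$
[y]=\max_{l\in\mathcal T}\|y^l\|_\infty/\pi^l .
$$

**Lemma 4** *Let $\hat R$ be a right inverse of $\hat A$ with $\|\hat R\|_\infty\le\chi$. For the step (5), put*

$$
u=\hat X^{-1}\Delta x,\quad f=\hat X^{-1}\hat R(\xi_b-E\Delta x),\quad g=\hat S^{-1}\xi_c,\quad\zeta=E^\top\Delta y .
$$

*Then*

$$
\hat A^\top\Delta y=\hat S(u+g)-\zeta,\qquad u=f-\hat Q\big(f+g-\hat S^{-1}\zeta\big), \tag{14}
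$$

*and*

$$
\|f\|_\infty\le\varepsilon B^2\chi(1+\|u\|_\infty),\qquad\|g\|_\infty\le\varepsilon B^2D,\qquad[\zeta]\le\varepsilon D[\Delta y]. \tag{15}
$$

*Proof* The first identity follows from the last two equations of (5). It implies $\hat Q(u+g-\hat S^{-1}\zeta)=0$. The first equation of (5) gives $\hat A\hat X(u-f)=0$, so $u-f=\hat Q(u-f)$. Together these yield the second identity.

By (10), $\|\xi_b\|_\infty\le\varepsilon B$. Also $\|E\Delta x\|_\infty\le\varepsilon B\|u\|_\infty$, which gives the bound on $f$. For any $y$,

$$
(E^\top y)^l=(W^l-W^{r(l)})^\top y^l+\sum_{i\in\mathcal D^l}(T^i-T^{r(i)})^\top y^i ,
$$

and (6) gives $\sum_{i\in\mathcal D^l}\pi^i\le(D-1)\pi^l$. This proves the bound on $[\zeta]$. Since $[\hat y]\le B$ and $p^l\le\pi^l$, the same formula and (10) give

$$
\|\xi_c^l\|_\infty\le\pi^lB\,d(l,r(l))+(D-1)\pi^l\varepsilon B\le\pi^l\varepsilon BD .
$$

The bound on $g$ follows from $\hat s^l\ge(\pi^l/B)e$. □

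To control $\zeta$ we need an estimate of $\Delta y$ on every subtree, whereas a right inverse gives directly only a global estimate. The twin of a node allows us to localise it. Define

$$
\|y\|_\circ=\max_{l\in\mathcal T}\|y_{[l]}\|_1/\pi^l .
$$

**Lemma 5** *If $\hat A$ has a right inverse of infinity norm at most $\chi$, then $\|y\|_\circ\le2\chi\|\hat A^\top y\|_\circ$ for every $y$.*

*Proof* Transposing the right inverse shows that

$$
\|y'\|_1\le\chi\|\hat A^\top y'\|_1\qquad\text{for every }y'. \tag{16}
$$

This bounds the term of the root in $\|y\|_\circ$. If another node $l$ has no twin, then $\pi^l=\pi^{a(l)}$, and its term is at most that of its parent. It remains to consider a node $l$ with a twin $l'$.

Put $z=\hat A^\top y$. For $k\succeq r(l)$ in $\mathcal T_R$, let $\bar y^k$ and $\bar z^k$ be the sums of $y^i$ and $z^i$ over the nodes $i\succeq l$ with $r(i)=k$. Summing the equations that define $z$, we find

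$$
\bar z^k=(W^k)^\top\bar y^k+\sum_{k'\in\mathcal T_R:\ a(k')=k}(T^{k'})^\top\bar y^{k'} .
$$

Define $\tilde y^i=(\pi^i/\pi^{l'})\bar y^{r(i)}$ for $i\succeq l'$, and $\tilde y^i=0$ otherwise. By (6), $(\hat A^\top\tilde y)^i=(\pi^i/\pi^{l'})\bar z^{r(i)}$ for $i\succeq l'$. By (7), these blocks have total 1-norm $\|\bar z\|_1\le\|z_{[l]}\|_1$.

Now consider $\hat A^\top(y_{[l]}-\tilde y)$. On the subtree of $l$ it equals $z$. At the common parent of $l$ and $l'$ it vanishes, because $\tilde y^{l'}=y^l$ and $r(l')=r(l)$. It also vanishes at all other nodes outside the two subtrees. Its 1-norm is therefore at most $2\|z_{[l]}\|_1$, and (16) gives $\|y_{[l]}\|_1\le\|y_{[l]}-\tilde y\|_1\le2\chi\|z_{[l]}\|_1$. □

### 5.2 Conditions for a full step

The main result follows from the first part of Theorem 3 and the two preceding lemmas. Costs, right-hand sides, technology matrices and recourse matrices may all be random.

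**Theorem 6** *Let Assumption A hold, let $0<\beta<1$, and suppose that*

$$
\varepsilon B^2\max\{\|A^+\|_\infty,D\}\le\frac\beta{15}\sqrt{\frac\gamma{n_RH}} .
$$

*Then the warm start (9) is $\beta$-successful. In particular, the full step (5) gives a strictly feasible primal–dual point of the complete problem.*

*Proof* The hypothesis implies $\|EA^+\|_\infty\le1/15$. Since $\hat AA^+=I-EA^+$, the matrix $\hat R=A^+(I-EA^+)^{-1}$ is a right inverse of $\hat A$, with norm at most $\chi=\frac{15}{14}\|A^+\|_\infty$. In the notation of Lemma 4, put

$$
\eta=\varepsilon B^2\Gamma\max\{\chi,D\},\qquad\omega=\|u\|_* .
$$

Then $\eta\sqrt H\le\beta/14$. By (11) and (15), $\|f\|_*\le\eta(1+\omega)$ and $\|g\|_*\le\eta$.

We next estimate $\zeta$. Since $\zeta_{[l]}=(E^\top\Delta y_{[l]})_{[l]}$ and $\|E^\top\|_1\le\varepsilon$, we have $\|\zeta\|_\circ\le\varepsilon\|\Delta y\|_\circ$. Lemma 5 and (14) then give

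$$
\|\zeta\|_\circ\le2\varepsilon\chi\big(\|\hat S(u+g)\|_\circ+\|\zeta\|_\circ\big).
$$

Here $2\varepsilon\chi\le1/7$. Using $\hat S=\gamma\mu_R\hat X^{-1}\hat\Omega$ and (11), we obtain

$$
\|\zeta\|_\circ\le\tfrac73\,\varepsilon\chi\,\gamma\mu_RB\,\Gamma(\omega+\eta). \tag{17}
$$

The entries of $\hat\Omega$ at node $i$ are at least $\pi^i$, so $\|\hat\Omega^{-1}\zeta\|_\infty\le\|\zeta\|_\circ$. Hence, for every $l$,

$$
\|\hat S^{-1}\zeta_{[l]}\|_\Omega^2\le\Big(\frac B{\gamma\mu_R}\Big)^2\|\zeta_{[l]}\|_1\|\hat\Omega^{-1}\zeta\|_\infty\le\pi^l\Big(\frac{B\|\zeta\|_\circ}{\gamma\mu_R}\Big)^2 .
$$

With (17), this yields $\|\hat S^{-1}\zeta\|_*\le\frac73\eta(\omega+\eta)$.

We insert the three estimates into (14) and apply the first bound of Theorem 3:

$$
\omega\le\eta(1+\omega)+2\sqrt H\,\eta\Big(2+\omega+\tfrac73(\omega+\eta)\Big)\le\frac\beta{42}(16+23\omega).
$$

Therefore $\|u\|_\infty\le\omega\le16\beta/19$. □

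The second part of Theorem 3 allows us to replace $\sqrt H$ by $\Phi(\nu,H)$. We call a right inverse $R$ of $A_R$ *nonanticipative* if its block $R^{k,k'}$ vanishes unless $k\succeq k'$. Forward substitution produces such an inverse whenever every $W^k$, $k\in\mathcal T_R$, has full row rank.

**Theorem 7** *Let Assumption A hold and let $0<\beta<1$. Suppose that one of the following holds.*

*(a) $A=\hat A$, and $\mathcal C=\max\{\|A^+\|_\infty,D\}$.*

*(b) $A_R$ has a nonanticipative right inverse $R$, and $\mathcal C=\max\{\|R\|_\infty,\ D,\ D\|R^\top\|_\infty\}$.*

*Then the warm start (9) is $\beta$-successful provided that*

$$
\varepsilon B^2\,\mathcal C\le\frac\beta{65\,\Phi(\nu,H)}\sqrt{\frac\gamma{n_R}} . \tag{18}
$$

*Proof* Put $\Lambda=13\Phi(\nu,H)\Gamma\ge10$, $\eta=\varepsilon B^2\mathcal C$ and $\omega=\|u\|_\infty$. Then $\eta\Lambda\le\beta/5$ and $\eta\le1/50$. In case (a) we apply Lemma 4 with $\hat R=A^+$, and $\zeta=0$.

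In case (b) we define $(\hat R\xi)^l=\sum_{i\preceq l}R^{r(l),r(i)}\xi^i$. Along each path from the root, this applies $R$ to the blocks of $\xi$ on that path. Hence $\hat A\hat R=I$ and $\|\hat R\|_\infty\le\|R\|_\infty$. Moreover,

$$
(\hat R^\top z)^i=\sum_{k\succeq r(i)}(R^{k,r(i)})^\top\sum_{l\succeq i,\ r(l)=k}z^l ,
$$

so (7) gives $[\hat R^\top z]\le\|R^\top\|_\infty[z]$. Since $\Delta y=\hat R^\top\hat A^\top\Delta y$, relations (14) and (15) yield

$$
[\zeta]\le\varepsilon D\|R^\top\|_\infty\big(B(\omega+\eta)+[\zeta]\big).
$$

In both cases, therefore, $\|\hat S^{-1}\zeta\|_\infty\le B[\zeta]\le\frac{50}{49}\eta(\omega+\eta)$. By (14), (15) and Theorem 3,

$$
\omega\le\eta(1+\omega)+\Lambda\eta\Big(2+\omega+\tfrac{50}{49}(\omega+\eta)\Big)\le\frac\beta2(1+\omega).
$$

Thus $\omega\le\beta/(2-\beta)\le\beta$. □

Since $\Phi(\nu,H)\le\nu$, case (b) shows that

$$
\varepsilon\le\frac{\beta\sqrt\gamma}{65\,\nu B^2\mathcal C\sqrt{n_R}}
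$$

is sufficient. The right-hand side involves only the reduced problem and its iterate. It is valid for every complete tree satisfying Assumption A, whatever its size and however small its probabilities.

To compare Theorem 6 with (1), recall that [3, Theorem 3] supplies $\hat\gamma=\rho\gamma$ for a reduced iterate in $\mathcal N_s(\gamma)$, where

$$
\rho=\min_l\min\Big\{\frac{\pi^ln}{n_R},\frac{n_R}{\pi^ln}\Big\}.
$$

Put $\vartheta=n/(\rho n_R)$. The root shows that $\rho\le n_R/n$, so $\vartheta\ge(n/n_R)^2$, and (8) gives $H\le1+\ln\vartheta$. The right-hand side of (2), divided by that of (1), is thus at least

$$
\frac2{15}\sqrt{\frac\vartheta{1+\ln\vartheta}} .
$$

This ratio is never below $2/15$, exceeds 1 as soon as $n\ge20n_R$, and tends to infinity with $n/n_R$. The replacement of $|\mathcal T_R|$ by $D$ is a separate gain. The new point lies in $\mathcal N_s((1-\beta^2)\rho\gamma)$, the same neighbourhood as in [3].

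## 6 Optimality of the conditions

We now construct problems for which the vectors $w_j$ of Lemma 1 are as large as Theorem 3 allows. Their constraints encode a *linear system*: it starts from the zero state and receives one scalar input at each time, and its new state and current outputs are linear functions of that input and of the previous state. These functions, and the number of outputs, may vary with time.

### 6.1 A system with few states and large gain

**Lemma 8** *Let $\nu\ge3$ and $\bar t\ge2^{11}$ be integers. There is a linear system with $n_0\le\bar t$ inputs, at most $2n_0$ outputs in total, and state dimension at most $\nu-1$, whose input–output matrix $U$ has orthonormal columns $U_1,\dots,U_{n_0}$ satisfying*

$$
\sum_{j=1}^{n_0}\|U_j\|_1\ge2^{-9}n_0\,\Phi(\nu,\bar t).
$$

*Proof* We first build a scalar filter of any order $\ell\ge1$. For $s=1,\dots,\ell$ put $a_s=\tanh(2s-1)$. Section $s$ of the filter has one state, and it acts by the rotation

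$$
\begin{pmatrix}\text{output}\\ \text{new state}\end{pmatrix}=\begin{pmatrix}a_s&-\sqrt{1-a_s^2}\\ \sqrt{1-a_s^2}&a_s\end{pmatrix}\begin{pmatrix}\text{input}\\ \text{state}\end{pmatrix}.
$$

Connect the $\ell$ sections in series. Over any finite horizon, the map from the inputs to the outputs and final states is an isometry. The impulse response $(\varphi_i)$ therefore satisfies $\sum_i\varphi_i^2\le1$, and its generating function is

$$
F(z)=\sum_{i\ge0}\varphi_iz^i=\prod_{s=1}^\ell\frac{a_s-z}{1-a_sz}.
$$

We have $F(\tanh\tau)=\prod_s\tanh(2s-1-\tau)$. At $\tau=0,2,\dots,2\ell$ these values alternate in sign, and their moduli exceed $\prod_{s\ge1}\tanh^2(2s-1)>1/2$. The variation of $F$ on $[0,z_0]$, where $z_0=\tanh2\ell$, is thus at least $\ell$. Hence $\sum_i|\varphi_i|z_0^i\ge\ell$.

Since $z_0\le1-\exp(-4\ell)$ and $2^{9\ell}\ge\exp(6\ell)$, the Cauchy–Schwarz inequality bounds the terms with $i>2^{9\ell}$ by

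$$
z_0^{2^{9\ell}}(1-z_0^2)^{-1/2}\le\exp\big(2\ell-\exp(2\ell)\big)<\tfrac12 .
$$

Consequently,

$$
\sum_{i\le2^{9\ell}}|\varphi_i|\ge\ell/2. \tag{19}
$$

Next we choose $\ell$ and a power of two $m\ge1$ such that

$$
3\ell m\le\nu,\qquad2^{11\ell}m\le\bar t,\qquad\ell^2m\ge2^{-14}\Phi(\nu,\bar t)^2. \tag{20}
$$

If $\bar t<2^{11}\nu$, take $\ell=1$ and the largest $m\le\min\{\nu/3,2^{-11}\bar t\}$. Then $m\ge2^{-14}\bar t$, and (20) follows from (3). Otherwise, take $\ell=\lfloor\min\{\nu/3,\frac1{11}\log_2(\bar t/\nu)\}\rfloor$ and the largest $m\le\nu/(3\ell)$. Then $\ell^2m\ge\ell\nu/6\ge\Phi(\nu,\bar t)^2/132$, and (20) again holds.

The system works in $n_F=\lfloor\bar t/m\rfloor$ frames of $m$ times each, so $n_0=n_Fm$. During a frame it stores its inputs. At the last time of the frame it multiplies them by an orthogonal Hadamard matrix, whose entries are $\pm m^{-1/2}$. It passes the results to $m$ copies of the filter, advances each copy by one step, and emits their $m$ outputs. At the final time it also emits all filter states.

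The matrix $U$ is then an isometry. There are $n_0+\ell m\le2n_0$ outputs, and at most $m+\ell m\le\nu-1$ states. By (19), an input whose frame is followed by at least $2^{9\ell}$ further frames has $\|U_j\|_1\ge\ell\sqrt m/2$. Since $n_F\ge2^{11\ell}$, this covers at least half of the inputs. The claim follows from (20). □

### 6.2 Problems on which the full step fails

Consider the binary tree with $t_f$ stages and $N=2^{t_f-1}$ equiprobable scenarios, reduced to a single scenario. Here $D=2$ and $H=(t_f+1)/2=1+\frac12\log_2N$.

**Theorem 9** *There is an absolute constant $C$ with the following property. Let $\nu\ge1$, $t_f\ge2$ and $n_R\ge6\nu t_f$ be integers, and let*

$$
\varepsilon\ge\frac C{\Phi(\nu,H)\sqrt{n_R}},\qquad H=\frac{t_f+1}2 .
$$

*Then there is a problem on this tree, with $n_R$ reduced variables, technology matrices of rank at most $\nu$ and randomness only in the costs, such that:*

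*(i) Assumption A holds with $(x_R,y_R,s_R)=(e,0,e)$ and $B=\gamma=1$;*

*(ii) $\|A^+\|_\infty\le1$, and both (a) and (b) of Theorem 7 hold with $\mathcal C=2$;*

*(iii) the full step (5) makes a primal variable or a dual slack negative.*

*Proof* Put $\bar t=t_f-1$ and $\Phi=\Phi(\nu,\bar t)$. If $\Phi\ge2^{13}$, then (3) shows that Lemma 8 applies, and we take the system it provides. If $\Phi<2^{13}$, we take $n_0=1$ and $U=(1)$, which needs no state.

Denote the inputs by $\alpha\in\mathbb R^{n_0}$, and put $g=n_0^{-1/2}e$. We add one state that accumulates $g^\top\alpha$, and we emit this number at time $n_0$ as a *target* output. We replace each original output by $K=\lfloor n_R/(4n_0)\rfloor$ copies, each multiplied by $K^{-1/2}$. Note that $K\ge n_R/(8n_0)$.

We now define $A_R$. Time $j$ corresponds to stage $j+1$. The variables of that stage are its outputs, together with its input and new states multiplied by a parameter $\lambda>0$. Each output and state variable has one constraint, which expresses it through the current input and the previous states. We also add variables that occur only in a constraint of their own, at least one in each stage, until there are exactly $n_R$ variables. This is possible because

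$$
2n_0K+(\nu+1)n_0+1+t_f\le n_R/2+3\nu t_f\le n_R .
$$

Each $W^k$ has full row rank, and each $T^k$ has at most $\nu$ nonzero columns. With $b_R=A_Re$ and $c_R=e$, the point $(e,0,e)$ is feasible and $\Omega=I$.

The kernel of $A_R$ consists of the trajectories $V_\lambda\alpha$ of the system, where $V_\lambda$ is a matrix. Apply Lemma 1 at stage $t=n_0+1$, with $\phi$ the coordinate vector of the target. We have $\mathcal K_1=\mathcal K_2$, so $w_1=0$, and

$$
\mathcal K_{j+1}=\{V_\lambda\alpha:\ \alpha_1=\dots=\alpha_{j-1}=0\},\qquad j=1,\dots,n_0+1 .
$$

As $\lambda\to0$, the matrix $V_\lambda$ tends to a matrix $V_0$ with $V_0^\top V_0=I+gg^\top$ and $V_0^\top\phi=g$. Since $V_0$ is injective, the projectors converge.

Let $g_{\ge j}$ be $g$ with its first $j-1$ entries set to zero, and let $\sigma_j=\|g_{\ge j}\|_2^2=(n_0-j+1)/n_0$. The normal equations give $P_{j+1}\phi\to V_0g_{\ge j}/(1+\sigma_j)$. With $e_j$ the $j$th coordinate vector, we obtain

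$$
w_{j+1}\ \longrightarrow\ \frac{V_0e_j}{\sqrt{n_0}\,(1+\sigma_j)}-\frac{V_0g_{\ge j+1}}{n_0(1+\sigma_j)(1+\sigma_{j+1})}.
$$

The first term has 1-norm at least $\sqrt K\|U_j\|_1/(2\sqrt{n_0})\ge\sqrt{n_R}\|U_j\|_1/(6n_0)$. Since $\|V_0g_{\ge j+1}\|_2^2=\sigma_{j+1}(1+\sigma_{j+1})$, the second term has Euclidean norm at most $1/n_0$, and so 1-norm at most $\sqrt{n_R}/n_0$. It vanishes if $n_0=1$.

The limit of $\sum_j\|w_j\|_1$ is therefore at least $\sqrt{n_R}(2^{-9}\Phi/6-1)$ if $\Phi\ge2^{13}$, and at least $\sqrt{n_R}/6$ otherwise. In both cases we can fix $\lambda>0$ so that

$$
\sum_{j=2}^t\|w_j\|_1\ge2^{-16}\Phi\sqrt{n_R}. \tag{21}
$$

We give all nodes of a stage the same matrices and right-hand side, and we multiply all constraints by a large common factor. This changes neither the kernels nor the feasibility of $(e,0,e)$, and it divides the right inverses by that factor. Thus (ii) holds.

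It remains to choose the costs. Take a path $l_1,\dots,l_t$ with $l_2\notin\mathcal T_R$, and put $z_j=\frac13\operatorname{sign}(w_j)$. Let $v$ vanish outside the subtree of $l_2$, and define it on that subtree by

$$
v^i=\begin{cases}z_t^{r(i)},& i\succeq l_t,\\ z_j^{r(i)},& i=l_j,\ \ 2\le j<t,\\ (2z_j-z_{j+1})^{r(i)},& i\text{ in the subtree of the sibling of }l_{j+1},\ \ 2\le j<t .\end{cases}
$$

Then $\|v\|_\infty\le1$, and $v$ vanishes on $\mathcal T_R$. The two children of a node have equal weight, so backward induction gives $M_jv=z_j$ for $2\le j\le t$. By (13), the target component of $\hat Qv$ at $l_t$ equals $\frac13\sum_j\|w_j\|_1$.

Set $q^i=e+\varepsilon v^i$, so that (i) holds. We have $E=0$, $\xi_b=0$ and $\hat S^{-1}\xi_c=\varepsilon v$, and (14) gives $u=-\varepsilon\hat Qv$. Since $H\le2\bar t$, we also have $\Phi(\nu,H)\le\sqrt2\,\Phi$. By (21), the choice $C=2^{19}$ ensures that $\|u\|_\infty>1$. This proves (iii). □

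Theorem 9 matches Theorem 7 in each of the three regimes of (3): the factor has order $\sqrt H$ for $H\le\nu$, order $\sqrt{\nu\ln(1+H/\nu)}$ for $\nu\le H\le\nu2^\nu$, and order $\nu$ beyond that. For $\nu\ge H$ we have $\Phi(\nu,H)\ge\sqrt{H\ln2}$, so it matches Theorem 6 as well.

The examples concern the step (5), and they do not exclude other corrections from the same starting point. They also use the freedom to scale the constraints, since neither (1) nor our conditions restrict $\|A\|$. We do not claim that the numerical constants, or the dependence on $B$, $\gamma$ and $D$, are optimal.

## 7 Conclusions

The factor $\sqrt n$ in the warm-start condition of [3] can be replaced by $\sqrt{n_RH}$, with the same condition number and with all data random. For equiprobable scenarios, the explicit dependence on their number is thus at most $\sqrt{1+\ln N}$. Under either hypothesis of Theorem 7 the factor becomes $\Phi(\nu,H)\sqrt{n_R}\le\nu\sqrt{n_R}$. Both factors are attained, up to an absolute constant, on binary trees with random costs.

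We leave open whether $\Phi(\nu,H)$ can replace $\sqrt H$ for random matrices when $\|A^+\|_\infty$ is the only condition number available.
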